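# Robust newsvendor problems: the sharp value of discrete information

Claude

*Autonomous unpublished manuscript*

**Abstract**
A retailer knows exactly the first $m$ moments of an integer demand in $\{0,\dots,n\}$, but chooses her maximin order as if demand could take any value in $[0,n]$. We determine, for all $m\ge2$ and $n\ge1$, how much worst-case profit she can lose. At unit selling price, and up to absolute multiplicative and additive constants, the largest loss is bounded for $m\le4$ and equals $n^{(m-4)/(m-2)}/m$ for $m\ge5$. If $n$ is unrestricted and the standard deviation is at most $S$, the largest loss grows like $S^{1/3}$ for five moments, $S^{1/2}$ for six, and $S$ for seven or more. The upper bounds hold for every Lipschitz payoff and follow from a theorem on rounding a random variable without changing its moments. For fixed $m$, the loss is bounded if the moments come from a unimodal demand, while bimodal demands attain the full rate in $n$.

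**Keywords** Discrete moment · Newsvendor problems · Discrete demand · Moment-preserving rounding · Shape information

## 1 Introduction

In the newsvendor problem, a retailer commits to an order before she observes demand. If the demand distribution is known, the best order is one of its quantiles. If only some moments are known, she can follow Scarf (1958) and maximize the worst expected profit over all distributions with those moments, or she can minimize the worst regret (Perakis and Roels 2008). For demand on an interval, the required bounds can be computed for any number of moments by semidefinite programming (Bertsimas and Popescu 2002).

These models treat demand as continuous, although most goods are sold in units. Swaminathan and Shanthikumar (1999) and Axsäter (2013) studied this simplification for known distributions. Under moment information, integer demand leads to the discrete moment problems of Prékopa (1990), whose relation to the continuous problems is examined by Prékopa et al. (2016). Courtois and Denuit (2009) derived discrete stop-loss bounds. Ninh et al. (2019) obtained the worst-case newsvendor profit in closed form for two moments and explored the value of discrete information numerically. They reported small gains for unimodal demand and larger gains for multimodal demand.

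Existing general results do not determine this value. Infusino et al. (2017) and Infusino and Onnis (2026) characterize the moments that an integer distribution can have. Ordinary rounding changes the moments (Chen 2020), so it leaves the retailer's family of distributions. Convergence rates for grid approximations (Still 2001; Tanaka and Toda 2015) concern a fixed regular instance, on which their constants depend. The best uniform estimate that we know is that two distributions on $[0,n]$ with $m$ common moments are within Wasserstein distance $O(n/m)$ (Kong and Valiant 2017; see also Musco et al. 2024). That estimate makes no use of the grid.

This paper finds the order of magnitude of the value of discrete information for any number of moments. Throughout, the moments are exact and attainable by an integer demand, both models use the same range, and the selling price is one. Theorem 1 shows that any random variable with such moments can be rounded to an integer one with the same moments, and bounds the average displacement. Theorem 2 shows that the resulting worst-case rates are attained by the profit that the continuous maximin order actually loses.

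Two thresholds emerge. With mean, variance, skewness and kurtosis, ignoring integrality costs a bounded number of units, whereas a fifth moment makes the cost unbounded. With seven moments and no restriction on the range, the cost can be a fixed fraction of the mean demand, however large that mean is. Theorem 3 then shows that, for fixed $m\ge5$, one mode rules out an unbounded loss and two modes allow it.

The rest of the paper is organized as follows. Section 2 sets up the two models. Section 3 proves the three theorems, Sect. 4 gives a numerical illustration, and Sect. 5 discusses extensions and open questions.

## 2 Modeling and preliminary

This section collects the facts that we need and defines three measures of the value of discrete information. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Constants $C_m$ and $c_m$ may depend on $m$ only. We write $a\asymp b$ if $cb\le a\le Cb$.

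### 2.1 Discrete and continuous moment problems

Let $n\ge1$, $m\ge2$ and $\Omega=\{0,\dots,n\}$. Call $\mu=(\mu_1,\dots,\mu_m)$ *feasible* if it is the vector of power moments of a distribution on $\Omega$. Let $\mathcal D(\mu)$ and $\mathcal C(\mu)$ be the sets of distributions with moments $\mu$ on $\Omega$ and on $[0,n]$, respectively. We identify a random variable with its distribution, and put

$$\sigma^2=\mu_2-\mu_1^2,\qquad d=(m-4)_+,\qquad \theta=\frac d{d+2}.$$

For feasible $\mu$ and $f:\mathbb R\to\mathbb R$, minimizing $E[f(Y)]$ over $\mathcal D(\mu)$ is a linear program. There is a polynomial $p$ of degree at most $m$ that agrees with $f$ at $m+1$ distinct real points and satisfies

$$p\le f\ \text{ on }\Omega,\qquad E[p(X)]=\min_{Y\in\mathcal D(\mu)}E[f(Y)]\quad\text{for all }X\in\mathcal C(\mu).\tag{1}$$

If $n\ge m$, it is the dual solution of an optimal basis. If $n<m$, it is the interpolant of $f$ at $0,\dots,m$.

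Our examples use the standard construction of two interlacing distributions with equal moments (see, e.g., Wu and Yang 2020). Given a set $Z$ of $m+1$ real nodes and a point $y\notin Z$, let

$$\nu_{Z,y}=\sum_{z\in Z}c_z\delta_z-\delta_y,\qquad c_z=\prod_{z'\in Z\setminus\{z\}}\frac{y-z'}{z-z'}.\tag{2}$$

By Lagrange's formula, this signed measure annihilates all polynomials of degree at most $m$. It is a multiple of a divided difference, so its $m+2$ weights alternate in sign.

We also use four classical facts (DeVore and Lorentz 1993).

- For each $N\ge1$ there is a nonnegative trigonometric polynomial of degree at most $N$, the Jackson kernel, with integral one and first absolute moment at most $C/N$ on $[-\pi,\pi]$.
- A 1-Lipschitz function on $[-4,4]$ is uniformly within $C/N$ of a polynomial of degree at most $N$ (Jackson).
- A trigonometric polynomial of degree at most $N$, bounded by one on $\mathbb R$, is bounded by $e^{N|\operatorname{Im}z|}$ at $z\in\mathbb C$ (Bernstein).
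- A polynomial of degree at most $N$, bounded by one on $[-1,1]$, is bounded by $(2|x|)^N$ for real $|x|\ge1$ (Chebyshev).

### 2.2 Distribution-free newsvendor problem

Let the selling price be $1$ and the unit cost be $\beta\in(0,1)$. For real $q$, define

$$U_D(q)=\max_{Y\in\mathcal D(\mu)}E[(q-Y)_+],\qquad U_C(q)=\max_{X\in\mathcal C(\mu)}E[(q-X)_+].$$

Both functions are convex, nondecreasing and 1-Lipschitz, and they vanish for $q\le0$. The worst-case profits of an order $q\ge0$ are

$$\Pi_D(q)=(1-\beta)q-U_D(q),\qquad \Pi_C(q)=(1-\beta)q-U_C(q).$$

We allow real orders. Rounding an order changes either profit by at most one.

We measure the value of discrete information by

$$\begin{aligned}
L(\mu)&=\sup_{0<\beta<1}\ \min_{q\in\arg\max\Pi_C}\ \{\max\Pi_D-\Pi_D(q)\},\\
G(\mu)&=\max_q\,\{\Pi_D(q)-\Pi_C(q)\}=\max_q\,\{U_C(q)-U_D(q)\},\\
W(\mu)&=\sup_{X\in\mathcal C(\mu)}\ \min_{Y\in\mathcal D(\mu)}E|X-Y|,
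\end{aligned}$$

where the last minimum also runs over joint distributions of $X$ and $Y$. Thus $L$ is the profit lost by following the continuous model, even if ties are broken in its favor. The gap $G$ is the error in the profit guarantee, and $W$ bounds this error for every 1-Lipschitz payoff. If $q$ maximizes $\Pi_C$, then $\Pi_D(q)\ge\max\Pi_C\ge\max\Pi_D-G$. Hence

$$L(\mu)\le G(\mu)\le W(\mu)\le2\sigma.\tag{3}$$

Finally, Kantorovich–Rubinstein duality and the minimax theorem give

$$\min_{Y\in\mathcal D(\mu)}E|X-Y|=\max_{f\ 1\text{-Lipschitz}}\Big\{\min_{Y\in\mathcal D(\mu)}E[f(Y)]-E[f(X)]\Big\}.\tag{4}$$

## 3 The value of discrete information

We first bound $W$ from above and then bound $L$ from below. By (3), this determines the worst case of all three measures.

### 3.1 Moment-preserving rounding

By (1) and (4), we must control how far a dual polynomial can rise above the objective between two grid points. We smooth the objective and then prove an estimate that holds for every basis. It therefore needs no assumption on the position of $\mu$ in the feasible set.

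**Lemma 1** *Let $f$ be 1-Lipschitz on $\mathbb R$ and let $K\ge2$. There is a real rational function $g$, with no poles in $\mathbb C$ other than $\pm i$ and with $g(x)=O(|x|)$ at infinity, such that*

$$|f(x)-g(x)|\le\frac{C(1+x^2)}{mK}\quad(x\in\mathbb R),\qquad |g'(z)|\le C^m\quad(z\in\Sigma),$$

*where $\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|\le(1+|\operatorname{Re}z|)/K\}$.*

*Proof* We may assume $f(0)=0$. Put $x=\tan(\varphi/2)$ and $F(\varphi)=f(x)/(1+x^2)$, with $F(\pm\pi)=0$. Almost everywhere,

$$F'(\varphi)=\frac{f'(x)}2-\frac{xf(x)}{1+x^2},$$

so the periodic extension of $F$ is $3/2$-Lipschitz. Let $N=\lceil mK\rceil$. Convolve $F$ with the Jackson kernel and subtract the resulting value at $\pi$. This gives a trigonometric polynomial $\tau$ of degree at most $N$ with

$$|\tau-F|\le C/N,\qquad|\tau'|\le3/2,\qquad\tau(\pm\pi)=0.$$

Set $g(x)=(1+x^2)\tau(\varphi)$. Since $e^{i\varphi}=(1+ix)/(1-ix)$, this function is rational with the stated poles. The growth and approximation claims follow from the last display.

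Now let $z=u+iv\in\Sigma$ and $\varphi(z)=2\arctan z$. For $|t|\le|v|$ we have $|1+(u+it)^2|\ge1+u^2-t^2\ge(1+|u|)^2/4$. Therefore

$$|\varphi(z)-\varphi(u)|\le\frac8{K(1+|u|)}.$$

By Bernstein's bound, $|\tau'|\le C^m$ on the strip $|\operatorname{Im}\varphi|\le8/K$. The point $\varphi(z)$ lies in this strip, within $C/(1+|u|)$ of $\pi$ or $-\pi$. Hence $|\tau(\varphi(z))|\le C^m/(1+|u|)$. The identity $g'(z)=2z\,\tau(\varphi(z))+2\tau'(\varphi(z))$ completes the proof. □

The next lemma reduces interpolation at arbitrary nodes to Taylor expansion at one point.

**Lemma 2** *Let $r$ be a real rational function that is bounded on $\mathbb R$, and let $r_\xi$ be its Taylor polynomial of degree $k$ at $\xi$. If a polynomial $h$ of degree at most $k$ agrees with $r$ at $k+1$ distinct real points, then*

$$|h(x)|\le\sup_{\xi\in\mathbb R}|r_\xi(x)|\qquad(x\in\mathbb R).$$

*Proof* If $x$ is one of the points, take $\xi=x$. Otherwise, consider $H(w)=w^kr(x+1/w)$, a rational function without real poles. The polynomial $w^kh(x+1/w)$ has degree at most $k$, its coefficient of $w^k$ is $h(x)$, and it agrees with $H$ at $k+1$ points. Rolle's theorem gives $h(x)=H^{(k)}(\omega)/k!$ for some real $\omega$.

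For every $\omega\ne0$ and $\xi=x+1/\omega$, the polynomial $w^kr_\xi(x+1/w)$ agrees with $H$ through order $k$ at $\omega$. Thus $H^{(k)}(\omega)/k!=r_\xi(x)$. The case $\omega=0$ follows by continuity. □

**Lemma 3** *Let $g$ and $K$ be as in Lemma 1. Suppose that a polynomial $p$ of degree at most $m$ agrees with $g$ at $m+1$ distinct real points, two of which, $a$ and $b$, satisfy $0<b-a\le1/(16K)$. Then*

$$|p(x)-g(x)|\le C^m(b-a)^2K^{d+1}(1+|x|)^d\qquad(a\le x\le b).$$

*Proof* Let $M\le C^m$ bound $|g'|$ on $\Sigma$, and let $\ell$ be the linear interpolant of $g$ at $a$ and $b$. Write

$$g(z)=\ell(z)+(z-a)(z-b)r(z),\qquad p(z)=\ell(z)+(z-a)(z-b)h(z).$$

Lemma 2 applies with $k=m-2$. Since $r(x)=r_x(x)$, it gives

$$|p(x)-g(x)|\le(b-a)^2\sup_\xi|r_\xi(x)|.\tag{5}$$

Fix $\xi$, and put $\delta=(1+|\xi|)/(16K)$ and $\rho=\max\{\delta,|x-\xi|\}$. Note that $b-a\le\delta$. The disc $|z-\xi|\le8\delta$ lies in $\Sigma$. Integrating from $a$ to $\xi$ and then to $z$ shows that, on this disc,

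$$|g(z)-\ell(z)|\le2M(|a-\xi|+|z-\xi|).$$

We claim that

$$|r(z)|\le CM/\rho,\qquad|r'(z)|\le CM/\rho^2\qquad(|z-\xi|\le\delta).\tag{6}$$

- Case 1: $|x-\xi|\le4\delta$. Then $a$ and $b$ are within $5\delta$ of $\xi$, so $|r|\le3M/\delta$ on the circle $|z-\xi|=8\delta$. The maximum principle and Cauchy's estimate give (6).
- Case 2: $|x-\xi|>4\delta$. For $|z-\xi|\le\delta$, both $|z-a|$ and $|z-b|$ are at least $\rho/2$, and $|g(z)-\ell(z)|\le3M\rho$. This gives the bound on $r$. The bound on $r'$ follows from
$$r'(z)=\frac{g'(z)-\ell'}{(z-a)(z-b)}-r(z)\Big(\frac1{z-a}+\frac1{z-b}\Big).$$

Cauchy's estimate for $r'$ now yields $|r^{(j)}(\xi)|/j!\le CM\rho^{-2}\delta^{1-j}$ for $j\ge1$. Consequently,

$$|r_\xi(x)|\le\frac{CM}\rho+\frac{CM}\delta\sum_{j=1}^{m-2}\Big(\frac\rho\delta\Big)^{j-2}\le\frac{CmM}\delta\Big(\frac\rho\delta\Big)^d.$$

Since $1/\delta\le16K$ and $\rho/\delta\le16K(1+|x|)$, the lemma follows from (5). □

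**Theorem 1** *Let $m\ge2$, let $\mu$ be feasible, and let $X\in\mathcal C(\mu)$. Put*

$$k=\max\{2,m-4\},\qquad R=\max\big\{m,\ (E|X-\mu_1|^k)^{1/k}\big\}.$$

*Then $X$ can be coupled with a random variable $Y$ on $\Omega$ that has the same first $m$ moments and satisfies*

$$E|X-Y|\le C\,\frac{R^\theta}m.$$

*The constant $C$ does not depend on $m$, $n$, $\mu$ or $X$.*

*Proof* Apply the change of variable $x\mapsto(x-\mu_1)/R$. The grid now has spacing $1/R$, and $E|X|^k\le1$. By (4), it suffices to prove

$$\Delta:=\min_{Y\in\mathcal D(\mu)}E[f(Y)]-E[f(X)]\le\frac CmR^{-2/(d+2)}\tag{7}$$

for every 1-Lipschitz $f$ with $f(0)=0$.

Let $2\le K\le R/16$. Take $g$ from Lemma 1, and let $p$ be the polynomial in (1) for the objective $g$. Suppose that $p(x)>g(x)$ at a point $x$ of the range. Since $p\le g$ at the two neighboring grid points, $p-g$ has zeros $a<x<b$ with $b-a\le1/R$. It has at least $m-1$ other real zeros, so Lemma 3 applies. Hence, on the whole range,

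$$p(x)-g(x)\le C^mR^{-2}K^{d+1}(1+|x|)^d.$$

We have $E[(1+|X|)^d]\le2^d$, and $E[Y^2]=E[X^2]\le1$ for every $Y\in\mathcal D(\mu)$. Thus (1) and Lemma 1 give

$$\Delta\le\frac C{mK}+C_1^mR^{-2}K^{d+1}\tag{8}$$

with an absolute constant $C_1$.

Since $d+1\ge m/4$, there is an absolute $\kappa\in(0,1/16]$ such that $C_1^m\kappa^{d+1}\le1/m$ for all $m$. Choose $K=\kappa R^{2/(d+2)}$, which is at most $R/16$. If $K\ge2$, then (8) implies (7).

If $K<2$, then $R^{-2/(d+2)}>\kappa/2$, and it suffices to show $\Delta\le C/m$. Here we use polynomial approximation, as in Kong and Valiant (2017). Let $N$ be the largest even integer not exceeding $k$, so that $\max\{2,m/4\}\le N\le m$. The bounds of Jackson and Chebyshev give a polynomial $h$ of degree at most $N$ with

$$|f(x)-h(x)|\le C/N+C(x/2)^N\qquad(x\in\mathbb R).$$

Every $Y\in\mathcal D(\mu)$ satisfies $E[h(Y)]=E[h(X)]$ and $E[Y^N]=E[X^N]\le1$. Therefore $\Delta\le C/N+C2^{-N}\le C/m$. □

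### 3.2 Sharp rates for the newsvendor

A large gap $G$ need not by itself change the order. The next lemma shows that a gap which builds up over a short interval forces a loss.

**Lemma 4** *Let $\mu$ be feasible and let $q_1<q$ be real. If $\Gamma=U_C(q)-U_D(q)-U_C(q_1)$ is positive, then*

$$L(\mu)\ge\frac{\Gamma^2}{2(q-q_1)}.$$

*Proof* Let $t>0$, let $U_C$ be differentiable at $u$, and let $0<\alpha<U_C'(u)$. For $\beta=1-\alpha$, every maximizer of $\Pi_C$ is at most $u$. By the definition of $L$, one of them, say $v$, satisfies $\Pi_D(v+t)\le\Pi_D(v)+L$. By convexity,

$$\alpha t\le U_D(v+t)-U_D(v)+L\le U_D(u+t)-U_D(u)+L.$$

Hence $tU_C'(u)\le U_D(u+t)-U_D(u)+L$, which also holds when $U_C'(u)=0$. Integrate over $[q_1,q]$. Since $U_D$ is nonnegative and 1-Lipschitz, we obtain

$$t\,\{U_C(q)-U_C(q_1)\}\le t\,U_D(q)+t^2/2+L(q-q_1).$$

Take $t=\Gamma$. □

In the following example, demand is either in a cluster near zero or equal to $n-1$ or $n$. A continuous distribution can merge the two large values into $n-\frac12$. This tiny change allows a large rearrangement of the cluster.

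**Lemma 5** *Let $m\ge5$, and let $s$ and $n$ be positive integers with $\varepsilon:=(8ms)^{m-2}n^{4-m}\le1$. There is a feasible $\mu$ such that $\mathcal D(\mu)$ consists of one distribution and*

$$L(\mu)\ge cs,\qquad\sigma^2\le Cs^2+\varepsilon n^2.$$

*Proof* Let $a_1,a_2,\dots$ be the sequence $1,2,3,4,5,7,9,11,\dots$. Write $m-2=k_-+k_+$, where $k_\pm\ge1$, $k_+$ is odd and $|k_+-k_-|\le2$. Put

$$J=\{-a_{k_-},\dots,-a_1,a_1,\dots,a_{k_+}\},\qquad q=sa_{k_-},$$

$$Z=(q+sJ)\cup\{n-1,\ n-\tfrac12,\ n\}.$$

Call the last three nodes *far* and the others *near*. We have $|j|<m$ for $j\in J$, and $n\ge8ms$. So the near nodes and $q$ lie in $[0,n/4]$, at distance between $n/2$ and $n$ from the far nodes. The smallest node is $0$.

*Step 1: the two distributions.* Let $\nu=\nu_{Z,q}$ be as in (2). Its positive and negative parts have the same mass $T\ge1$. Hence $P=\nu^+/T$ and $Q=\nu^-/T$ are distributions with the same moments $\mu$. The weight at $q$ is negative and $k_+$ is odd, so the weights at $n-1$, $n-\frac12$, $n$ have signs $-,+,-$. Thus $Q$ lives on $\Omega$, and $\mu$ is feasible.

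If $m$ is even, $Q$ has $(m-2)/2$ atoms in $[0,n/4]$. If $m$ is odd, it has $(m-1)/2$ such atoms, one of which is $0$. Multiply $(x-n+1)(x-n)$ by $(x-y)^2$ for each nonzero atom $y$ in $[0,n/4]$, and also by $x$ if $m$ is odd. The product has degree $m$, is nonnegative on $\Omega$, and vanishes exactly on the support of $Q$. Every member of $\mathcal D(\mu)$ is therefore carried by this support. As the support has at most $m+1$ points, $\mathcal D(\mu)=\{Q\}$. Consequently,

$$U_C(q)-U_D(q)\ge\frac1T\sum_{z\in Z,\ z<q}c_z(q-z).\tag{9}$$

*Step 2: the weights.* At a far node, $|c_z|\le4n^2(2ms/n)^{m-2}$, so the three far weights have absolute sum at most $\varepsilon$. At a near node,

$$|c_{q+sj}|\le8w_j,\qquad w_j=\prod_{i\in J\setminus\{j\}}\frac{|i|}{|j-i|}.$$

We claim that $w_j\le C|j|^{-5}$. There are only finitely many cases with $m<12$, so we may assume $k_\pm\ge4$. For $|j|\le4$, pair the factors for $i$ and $-i$. The product of $i^2/(i^2-j^2)$ over $i>4$ converges, and the remaining factors are bounded in number and size. This proves the claim for $|j|\le4$.

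For odd $j$, let $v_j$ be the part of the product $w_j$ with $i$ odd. The same pairing gives $v_{\pm1}\le C$. The odd members of $J$ form an arithmetic progression with $k_--2$ negative and $k_+-2$ positive terms. So for $j=2l-1>0$ with $j+2\in J$,

$$\frac{(j+2)v_{j+2}}{jv_j}=\frac{k_+-2-l}{k_--2+l}\le1.$$

Negative $j$ are handled symmetrically, and thus $v_j\le C/|j|$. The four even members of $J$ contribute the factor $64/|(j^2-4)(j^2-16)|\le Cj^{-4}$. The claim follows, and we conclude that

$$T\le C,\qquad\sum_{z\text{ near}}|c_z|(z-q)^2\le Cs^2,\qquad\sigma^2\le\int(x-q)^2\,dQ\le Cs^2+\varepsilon n^2.\tag{10}$$

*Step 3: the gap at $q$.* The alternating sum in (9) is a value of a Pólya frequency function (Schoenberg 1951). To see this, put $\lambda_z=q-z$ and $V=\sum_{z\in Z}E_z/\lambda_z$, where the $E_z$ are independent standard exponential variables. The partial fraction expansion

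$$\prod_{z\in Z}\frac{\lambda_z}{\lambda_z-it}=\sum_{z\in Z}c_z\frac{\lambda_z}{\lambda_z-it}$$

of its characteristic function shows that $V$ has density $\sum_{z<q}c_z\lambda_ze^{-\lambda_zv}$ for $v>0$.

The two nodes $q\pm s$ contribute to $V$ a variable with density $(s/2)e^{-s|v|}$. In particular, the density of $V$ is continuous. Let $V'$ be the sum of the other terms. The means of the terms for $j$ and $-j$ cancel, so

$$s|E[V']|\le\tfrac12+\tfrac13+\frac{6s}n\le1,\qquad s^2\operatorname{Var}V'\le2\sum_{j\ge2}j^{-2}+\frac{12s^2}{n^2}\le3.$$

Thus $sE|V'|\le2$. Evaluating the density of $V$ at zero and using Jensen's inequality, we find

$$\sum_{z<q}c_z(q-z)=\frac s2E\big[e^{-s|V'|}\big]\ge\frac s{2e^2}.$$

By (9) and (10), $U_C(q)-U_D(q)\ge c_1s$ for an absolute constant $c_1>0$.

*Step 4: the loss.* For $X\in\mathcal C(\mu)$, the expectation of $(X-q)^2(n-X)^2$ is the same as under $Q$. By (10), it is at most $Cs^2n^2+n^2$. Since $n-X\ge n/2$ when $X\le q$, we get $E[(q-X)_+^2]\le Cs^2$. Hence $U_C(q-As)\le Cs/A$ for every $A>0$. Choose an absolute $A$ for which this is at most $c_1s/2$. Lemma 4 with $q_1=q-As$ gives $L(\mu)\ge c_1^2s/(8A)$. □

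**Theorem 2** *Let $\Phi$ be any one of the measures $L$, $G$ and $W$. The following estimates hold with absolute constants.*

(a) *For all $m\ge2$ and $n\ge1$,*

$$1+\sup_{\mu\text{ feasible}}\Phi(\mu)\asymp\begin{cases}1,&m\le4,\\[2pt]1+\dfrac{n^{(m-4)/(m-2)}}m,&m\ge5.\end{cases}$$

(b) *For all $m\ge2$ and $S\ge1$, with the supremum over all $n$ and all feasible $\mu$ with $\sigma\le S$,*

$$1+\sup\Phi(\mu)\asymp\begin{cases}1,&m\le4,\\S^{1/3},&m=5,\\S^{1/2},&m=6,\\S,&m\ge7.\end{cases}$$

*Proof* By (3), we need upper bounds on $W$ and lower bounds on $L$. In Theorem 1 we always have $R\le\max\{m,n\}$, and $R=\max\{m,\sigma\}$ when $m\le6$. Together with $W\le2\sigma$, this gives all the upper bounds.

The lower bounds are trivial for $m\le4$. For (a) with $m\ge5$, let $s=\lfloor n^\theta/(8m)\rfloor$. If $s=0$, there is nothing to prove, and otherwise Lemma 5 applies. For (b) with $m=5$ or $6$, use (a) with $n=\lfloor S\rfloor$.

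For $m\ge7$ and any $s\ge1$, the quantity $\varepsilon n^2=(8ms)^{m-2}n^{6-m}$ is at most one when $n$ is large. Lemma 5 then gives $L\ge cs$ and $\sigma\le C_2s$ with an absolute $C_2$. Take $s=\lfloor S/C_2\rfloor$. The case $s=0$ is again trivial. □

Two consequences are worth noting. First, the rate in (a) is not monotone in $m$. Its maximum has order $n/\log n$ and is reached near $m=2\log n$.

Second, in the examples for $m\ge7$ we have $cs\le\mu_1\le Cms$, by (10) and $Q(\{q\})=1/T$. Since no order earns more than $\mu_1$, the continuous model loses at least a fraction $c/m$ of the optimal profit for some $\beta$, with $\mu_1$ as large as we please.

### 3.3 Shape information

We now restrict the distribution that generates the moments. The retailer still knows only $\mu$ and $n$. A distribution on $\Omega$ is *unimodal* if its probabilities are nondecreasing up to some point and nonincreasing from there on.

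**Theorem 3**

(a) *Let $m\ge2$, and let $\mu$ be the moment vector of a unimodal distribution on $\Omega$. Then*

$$W(\mu)\le\frac12+\frac{C_m}{1+\sigma},\qquad\Pi_D(q)-\Pi_C(q)\le\frac{C_m}{1+\sigma}\quad(q\in\Omega).$$

(b) *Let $m\ge5$, and let $n$ be sufficiently large in terms of $m$. There is an initial segment of $\Omega$ such that the equal mixture of the uniform distributions on this segment and on $\{n-1,n\}$ has moments satisfying*

$$L(\mu)\ge c_mn^{(m-4)/(m-2)}.$$

*Proof* (a) By (3), we may assume $\sigma\ge2m$. It suffices to prove

$$\min_{Y\in\mathcal D(\mu)}E[f(Y)]-E[f(X)]\le C_m/\sigma\qquad(X\in\mathcal C(\mu))\tag{11}$$

for 1-Lipschitz $f$ that are linear between consecutive integers. Indeed, $\min(x,q)$ is such a function for $q\in\Omega$. Moreover, any 1-Lipschitz function agrees with such a function on $\Omega$ and is within $1/2$ of it on $[0,n]$.

Let $Y_0$ be the unimodal variable. Translate its mode to $0$, assume $f(0)=0$, and put $M_j=E|Y_0|^j$. Then $M_j\ge\sigma^j\ge(2m)^j$ for $j\ge2$. Take $p(x)=\sum_jp_jx^j$ from (1). Since $p\le f$ on the grid and $E[p(Y_0)]\ge-\sqrt{M_2}$,

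$$E|p(Y_0)|\le E[(f-p)(Y_0)]+E|f(Y_0)|\le3\sqrt{M_2}.$$

For integers $t>m$, the expressions $t^{-1}\sum_{y=1}^t|h(y/t)|$ are norms on the polynomials $h$ of degree at most $m$. As $t\to\infty$, they converge to the $L^1[0,1]$ norm uniformly on bounded sets. Hence they are all at least $c_m$ times the largest absolute coefficient of $h$, and

$$\sum_{y=1}^t|p(\pm y)|\ge c_m|p_j|\sum_{y=1}^ty^j\qquad(t>m).$$

By unimodality, the distribution of $Y_0$ away from zero is a nonnegative combination of counting measures on sets $\pm\{1,\dots,t\}$. The sets with $t\le m$ contribute at most $m^j$ to $M_j$. Thus $|p_j|(M_j-m^j)\le C_m\sqrt{M_2}$, and so

$$|p_j|\le C_m\sqrt{M_2}/M_j\qquad(2\le j\le m).$$

For $2\le j\le m$, one of $j-2$ and $j-1$ is even, and $X$ and $Y_0$ share the moment of that order. Lyapunov's inequality therefore gives

$$1+E|X|^{j-2}\le2M_j^{(j-2)/j}\le2M_j/M_2.$$

On each unit cell, $f$ is linear and $p\le f$ at the endpoints, so $p-f\le\frac18\max|p''|$ on that cell. Hence

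$$E[(p-f)(X)]\le C_m\sum_{j=2}^m|p_j|\big(1+E|X|^{j-2}\big)\le\frac{C_m}{\sqrt{M_2}}.$$

By (1), this proves (11).

(b) Let $A\ge m$ be an integer depending only on $m$, to be chosen below. Until then, the constants do not depend on $A$. Put $s=\lfloor n^\theta/A\rfloor$ and $q=As$. Then $s\to\infty$ and $q/n\to0$ as $n\to\infty$.

Use the segment $I=\{0,\dots,(m-2)s-1\}$, let $Q$ be the mixture, and put $e_0=\int(x-q)_+\,dQ$. Because the mean is fixed, $U_C(q)-U_D(q)$ is also the difference between the two maxima of $E[(X-q)_+]$.

We first bound the discrete maximum. Let $\psi(x)=(x-q)/x^{m-2}$, and let $\ell$ be its linear interpolant at $n-1$ and $n$. On $[n-1,n]$, the function $\psi$ is positive and decreasing, with $|\psi'|\le C_mn^{2-m}$. Hence $0\le\ell\le C_mn^{3-m}$ on $[0,n]$. For integers $x\in[q,n]$,

$$\psi(x)-\ell(x)\le B(x-n+1)(x-n),\qquad B=C_mq^{3-m}n^{-2}.$$

For $x\le n/2$, this follows from $\psi\le q^{3-m}$. For $x\ge n/2$, it follows from $|\psi''|\le C_mn^{1-m}$. Therefore the polynomial

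$$x^{m-2}\{\ell(x)+B(x-n+1)(x-n)\}$$

dominates $(x-q)_+$ on $\Omega$, with equality at $n-1$ and $n$. On $I$ it is at most $C_msA^{3-m}$. Thus

$$\max_{Y\in\mathcal D(\mu)}E[(Y-q)_+]\le e_0+C_msA^{3-m}.\tag{12}$$

Next we construct a continuous competitor. For $t=0,\dots,s-1$, let

$$Z_t=\{t,t+s,\dots,t+(m-3)s\}\cup\{n-1,n-\tfrac12,n\},\qquad\nu_t=-\nu_{Z_t,2q}.$$

By alternation, $\nu_t$ is positive at $2q$ and at $n-\frac12$. Its weights have absolute value at most $C_mA^{m-3}$ on $I$, and at most $C_mq^{m-2}n^{4-m}\le C_m$ at the three far nodes. Each point of $I$ belongs to exactly one $Z_t$. So for a sufficiently small $c_m$, the measure

$$P=Q+c_mA^{3-m}\,\frac1s\sum_{t=0}^{s-1}\nu_t$$

is nonnegative and belongs to $\mathcal C(\mu)$.

For $z\in Z_t\cap I$, the weight $c_z$ is $1+O(q/n)$ times the corresponding Lagrange weight for the nodes $Z_t\cap I$ alone. The latter weights reproduce the value $-q$ of the function $q-x$ at $2q$. Hence, for large $n$,

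$$\int(x-q)_+\,d\nu_t=\int(q-x)_+\,d\nu_t\ge q-C_mA^{m-3}q^2/n\ge q/2.$$

Therefore $\int(x-q)_+\,dP\ge e_0+c_msA^{4-m}$. Compare this with (12), and fix $A$ large enough in terms of $m$. We obtain $U_C(q)-U_D(q)\ge c_ms$. Lemma 4 with $q_1=0$ gives $L(\mu)\ge c_ms\ge c_mn^\theta$. □

## 4 Numerical illustration

For two moments and an integer order $q$, the gap $\Pi_D(q)-\Pi_C(q)$ is at most $1/8$. Indeed, an optimal dual quadratic interpolates $(x-q)_+$ at three integers, so its leading coefficient is at most $1/2$. Between consecutive integers it can therefore fall below $(x-q)_+$ by at most $1/8$.

Table 1 shows the contrast with higher moments. Formula (9) needs only that the near nodes lie to the left of $n-1$, so we evaluate it with larger spacings $s$ than the hypothesis of Lemma 5 allows.

**Table 1** Lower bounds on $\Pi_D(q)-\Pi_C(q)$ from (9), rounded down, for $n=10^6$

| $m$ | $(k_-,k_+)$ | $s$ | $q$ | Lower bound |
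|---|---|---|---|---|
| 5 | (2, 1) | 44 | 88 | 7.2 |
| 6 | (1, 3) | 400 | 400 | 38 |
| 7 | (2, 3) | 1500 | 3000 | 227 |
| 8 | (3, 3) | 3600 | 10800 | 560 |

In the first row, the only integer demand takes the values $0,\ 88,\ n-1,\ n$, with probabilities close to $0.165,\ 0.496,\ 0.169,\ 0.169$. Its continuous competitor takes the values $44,\ 132,\ n-\frac12$, with probabilities close to $0.496,\ 0.165,\ 0.338$.

Using the same range in both models matters for such comparisons. In the first block of Tables 1 and 2 of Ninh et al. (2019), the continuous orders exceed the largest possible demand. The discrete orders equal that largest demand, and at this order $\Pi_C=\Pi_D$. The gains in that block thus come from knowing the range, which our measures separate from knowing that demand is integral.

## 5 Discussion

We have determined the worst-case value of discrete information, up to absolute constants, for any number of exact moments. Because Theorem 1 concerns distributions, its upper bound applies beyond the maximin criterion. For example, $\min(x,z)-\min(x,q)$ is 1-Lipschitz in $x$. The continuous minimax regret order therefore has discrete regret within $W(\mu)$ of the optimum. The proof of Theorem 1 also applies unchanged to any finite support whose gaps are at most one, compared with its convex hull.

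Theorem 2(b) remains true for $L$ and $G$ when demand is unbounded, as in Scarf's model, with suprema in place of maxima. By Richter's theorem (Schmüdgen 2017), finitely many expectations can be matched by a finitely supported distribution on the same set. This reduces the upper bound to a finite range. The proofs of Lemmas 4 and 5 hold without change on the half-line.

Several questions remain. We have not optimized the constants, and it would be useful to know the best ones for three and four moments. Our lower bounds on the loss concern the maximin order, and we do not know whether the minimax regret order can lose as much. Finally, the examples rely on exact moments. It would be interesting to find the precision at which estimated moments begin to show the effects of Theorem 2.
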